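\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,stmaryrd,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\hearts}{\heartsuit}
\newcommand{\Class}{\mathcal{C}}
\newcommand{\Sys}{\mathcal{K}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\up}{{\uparrow}}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}
\newcommand{\ExpSpace}{\textup{\textsc{ExpSpace}}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

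\begin{document}

\title[The Probabilistic $\mu$-Calculus over Stationary Chains]{Satisfiability Checking for the Probabilistic $\mu$-Calculus over Stationary Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-valued probabilistic $\mu$-calculus combines nested fixpoints with constraints on the distribution of the next state. It is known to be decidable even when these constraints are monotone polynomial inequalities, but it cannot refer to the steady state of a system. We extend the logic with past modalities, interpreted by time reversal, and with polynomial constraints on the stationary probabilities of closed formulae. The extension lacks the finite model property, and the existence of a stationary distribution cannot be checked one state at a time. We prove that satisfiability is nevertheless decidable in exponential space, both over countable and over finite Markov chains with real transition probabilities and a stationary distribution of full support. The result persists if the chains are required to be reversible, irreducible, or both, and it covers all monotone semialgebraic one-step modalities. Moreover, the vectors of stationary probabilities that given formulae can attain form a computable semialgebraic set. The main tool is a theorem of the alternative for systems of convex cones that are invariant under the order automorphisms of the rationals, with solutions that are summable and have well-ordered support.
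\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The two-valued probabilistic $\mu$-calculus~\cite{CKP11,LiuEA15} specifies the branching-time behaviour of Markov chains by least and greatest fixpoints over modalities that constrain the distribution of the next state. Hausmann and Schr\"oder~\cite{HS24} have shown that its satisfiability problem remains in \ExpTime{} when the constraints are monotone polynomial inequalities. This contrasts with PCTL, whose satisfiability problem is undecidable~\cite{CK24,CK25}. Their method separates arithmetic from recursion: all arithmetic is confined to a one-step satisfiability check, performed for one state at a time, and a parity game takes care of the fixpoints.

Much of the interest in a Markov chain, however, lies in its steady state. One wants to bound the long-run fraction of time for which a property holds, to ask how likely it is that the previous state was faulty, or to require detailed balance. Such requirements involve a stationary distribution, and with it two conditions that a one-step check does not see. Every state must receive exactly as much weight as it sends out, and the weights must have a finite sum. These conditions interact with the well-foundedness demanded by least fixpoints. For instance, Example~\ref{ex:specs} gives a specification with a threshold~$q>0$ that has no finite reversible model, and has an infinite one if and only if $q<\frac12$. Unravelling a model into a tree destroys stationarity, so the usual automata constructions do not apply directly.

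We show that satisfiability in the steady state is decidable. The logic has unrestricted nesting of fixpoints, and its modalities are arbitrary monotone semialgebraic conditions on the probabilities of the next and the previous step. Our main result (Theorem~\ref{thm:main}) says that for closed formulae $\chi_1,\dots,\chi_m$, the set of all vectors
\[
  (\pi\sem{\chi_1},\dots,\pi\sem{\chi_m}),
\]
taken over countable Markov chains with a stationary distribution~$\pi$ of full support, is semialgebraic and can be computed. Whether it meets a given semialgebraic set is decidable in \ExpSpace. The same holds for finite chains, for reversible chains, for irreducible chains, and for every combination of these restrictions. We are not aware of an earlier decision procedure for this logic over any of these classes. We do not determine the exact complexity.

Technically, we annotate states with progress measures and keep the entries of these measures as data. A model then becomes a solution of an infinite system of balance equations over finite-dimensional convex cones. The system is invariant under all order automorphisms of~$\Rat$, and solutions must be summable and use only a well-ordered set of rationals. The core of the paper is a theorem of the alternative for such systems (Theorem~\ref{thm:alternative}). It shows that unsolvability always has a certificate of bounded size, which we call an \emph{elimination order}. The existence of a certificate can be expressed in the first-order theory of the reals.

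\para{Overview of the material}
Section~\ref{sec:logic} introduces the logic. In Section~\ref{sec:circ}, we translate between chains and \emph{circulations} in conic systems. Section~\ref{sec:elim}, which does not mention the logic, characterizes the solvability of conic systems by elimination orders. Its main step is the contraction lemma (Lemma~\ref{lem:contraction}), which builds an infinite solution from finitely many finite-dimensional conditions. Section~\ref{sec:decide} derives the decision procedure.

\para{Related work}
From~\cite{HS24} we take the polynomial modalities and the model checking game. Steady-state operators are standard in model checking~\cite{BHHK03}. Controller synthesis under steady-state constraints has been studied without temporal specifications~\cite{ABHH13} and with linear-time ones~\cite{Kretinsky21}. For the relational $\mu$-calculus with past modalities, satisfiability was decided by Vardi~\cite{Vardi98} and finite satisfiability by Boja\'nczyk~\cite{Bojanczyk02}; no weights have to be balanced there. In logics with counting but without fixpoints, balancing edges by linear equations is a classical technique~\cite{PH07}, and local and global Presburger constraints have recently been treated together~\cite{BLPT26}.

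Conic systems are relatives of orbit-finite linear programs. Ghosh, Hofman and Lasota~\cite{GHL23} solve such programs over equality atoms, and Hofman and Lasota~\cite{HL18} treat ordered data in atom dimension one. Linear algebra over ordered atoms is developed in~\cite{BKM21}. We need ordered data in arbitrary dimension, cones that are neither polyhedral nor closed, and infinite solutions. The difference between our finite and infinite cases resembles that between reachability and lim-reachability in continuous Petri nets~\cite{FH15}. Our proofs use several well-known ideas: facial reduction~\cite{BW81}, Archimedean classes of ordered vector spaces, Pestov's fixpoint theorem~\cite{Pestov98}, and Higman's argument for well-ordered supports~\cite{Higman52}.

\section{The Probabilistic $\mu$-Calculus over Stationary Chains}\label{sec:logic}

\para{Stationary chains}
A \emph{stationary chain}, or just \emph{chain}, consists of a non-empty countable set~$C$ of states, a valuation of propositional atoms, and a function $w\colon C\times C\to\Real_{\ge0}$ with total sum~$1$ such that
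\[
  \pi(x):=\sum_{x'\in C}w(x,x')=\sum_{x'\in C}w(x',x)>0\qquad\text{for all }x\in C.
\]
We put $P^+(x,x')=w(x,x')/\pi(x)$ and $P^-(x,x')=w(x',x)/\pi(x)$, and extend this notation to sets of states by summation. Thus $P^+$ is a Markov chain with a stationary distribution~$\pi$ of full support, and~$P^-$ is its time reversal.

A chain is \emph{reversible} if~$w$ is symmetric, and \emph{irreducible} if the graph $\{(x,x')\mid w(x,x')>0\}$ is strongly connected. Since $w(D,C\setminus D)=w(C\setminus D,D)$ for all $D\subseteq C$, weak connectedness suffices for irreducibility. By a \emph{class} we mean one of the eight classes of chains obtained by imposing some, or none, of the conditions \emph{finite}, \emph{reversible} and \emph{irreducible}.

\para{Syntax and semantics}
An $n$-ary \emph{modality}~$\hearts$ consists of directions $s_1,\dots,s_n\in\{+,-\}$ and an upward closed set $\sem{\hearts}\subseteq[0,1]^n$. The set is given by a Boolean combination of polynomial inequalities, with integer coefficients in binary and exponents in unary. Formulae are generated by the grammar
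\[
  \phi,\psi::=\bot\mid\top\mid a\mid\neg a\mid\phi\land\psi\mid\phi\lor\psi\mid\hearts(\phi_1,\dots,\phi_n)\mid X\mid\mu X.\,\phi\mid\nu X.\,\phi,
\]
where~$a$ ranges over atoms and~$X$ over fixpoint variables. We do not assume guardedness. Boolean operators and fixpoints have their usual meaning on subsets of~$C$, and
\[
  x\models\hearts(\phi_1,\dots,\phi_n)\quad\text{iff}\quad
  \big(P^{s_1}(x,\sem{\phi_1}),\dots,P^{s_n}(x,\sem{\phi_n})\big)\in\sem{\hearts}.
\]
Closed formulae can be negated as usual, using the dual modality given by $\{u\mid(1-u_1,\dots,1-u_n)\notin\sem{\hearts}\}$. The polynomial modalities of~\cite{HS24} are instances with all directions equal to~$+$.

\begin{defi}[Steady-state satisfiability]\label{def:sss}
For a class~$\Class$ and closed formulae $\chi_1,\dots,\chi_m$, we write $\St_\Class(\chi_1,\dots,\chi_m)$ for the set of all vectors $(\pi\sem{\chi_1},\dots,\pi\sem{\chi_m})$ that arise from chains in~$\Class$. The \emph{steady-state satisfiability problem} over~$\Class$ is to decide, given $\chi_1,\dots,\chi_m$ and a Boolean combination $\theta(f_1,\dots,f_m)$ of polynomial inequalities, whether some $f\in\St_\Class(\chi_1,\dots,\chi_m)$ satisfies~$\theta$.
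\end{defi}

\noindent The constraint~$\theta$ need not be monotone. The constraint $f_1>0$ expresses ordinary satisfiability of~$\chi_1$, and $f_1=1$ makes~$\chi_1$ a global assumption.

\begin{exa}[Steady-state specifications]\label{ex:specs}
We write $\langle{\ge}q\rangle\phi$ for `the next state satisfies~$\phi$ with probability at least~$q$'.
\begin{enumerate}
\item Let $0<q\le1$ be rational. Assume globally that exactly one of the atoms $a_0,a_1,a_2$ holds, and that
\[
  \bigvee_i\big(a_i\land\langle{\ge}q\rangle a_{i+1}\big)\ \land\
  \mu X.\,\bigwedge_i\big(\neg a_i\lor\langle{\ge}1\rangle(\neg a_{i-1}\lor X)\big),
\]
with indices modulo~$3$. Call a transition from~$a_i$ to~$a_{i+1}$ a step up, and one from~$a_i$ to~$a_{i-1}$ a step down. The formula says that every state steps up with probability at least~$q$, and that there is no infinite sequence of steps down.

Consider reversible models. A finite one would contain a cycle of steps up, and hence a cycle of steps down, which is impossible. For $q<\frac12$, the random walk on~$\mathbb N$ that moves up with probability~$q$, and otherwise moves down or stays at~$0$, is a model. For $q\ge\frac12$ there is no model: steps up and steps down have the same total weight, so every state would step down with probability~$\frac12$.

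\item The modality with directions $(+,-)$ and constraint $u_1\ge(1-u_2)^2$, applied to $(a,\neg b)$, says that $P^+(x,\sem a)\ge P^-(x,\sem b)^2$. As a global assumption it forces $\pi\sem a\ge(\pi\sem b)^2$, by Jensen's inequality. Chains of independent samples attain all such pairs. Hence the sets~$\St_\Class$ need not be polyhedral.

\item A finite Markov decision process with rational probabilities can be described by a global assumption. It has one atom for each pair of a state and an action, and prescribes the distribution of the next process state at each atom. Steady-state satisfiability then asks for a stationary behaviour of the process, under a randomized controller with memory, that meets a branching-time specification together with constraints on long-run frequencies.
\end{enumerate}
\end{exa}

\noindent\emph{We fix a class~$\Class$ and closed formulae $\chi_1,\dots,\chi_m$ for the rest of the paper.}

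\section{Rankings and Circulations}\label{sec:circ}

We first replace satisfaction of formulae by local conditions on labels. We then express the existence of a labelled chain as a system of balance equations.

\para{Rankings}
Let~$\Sub$ be the set of subformulae of the disjunction of all~$\chi_i$ and~$\neg\chi_i$, with bound variables renamed apart. A chain is a coalgebra that sends~$x$ to $P^+(x,-)$, $P^-(x,-)$ and the atoms true at~$x$, and our modalities are monotone predicate liftings. We can therefore use the subformula model checking game of~\cite[Section~3]{HS24}, which we recall.

The game has positions $(x,\psi)\in C\times\Sub$. The existential player picks disjuncts and the universal player picks conjuncts. A fixpoint formula and its variable both lead to the body of the fixpoint. Literals and constants end the play according to their truth value. At $(x,\hearts(\psi_1,\dots,\psi_n))$, the existential player picks sets~$D_i$ with $(P^{s_i}(x,D_i))_i\in\sem\hearts$, and the universal player then moves to some $(x',\psi_i)$ with $x'\in D_i$. The priority $\Omega(\psi)\in\{0,\dots,d\}$ of $(x,\psi)$ depends only on~$\psi$, and $d\le|\Sub|+1$. Modal and intermediate positions have priority~$0$. The existential player wins an infinite play if the highest priority seen infinitely often is even. For closed~$\psi$, she wins $(x,\psi)$ if and only if $x\models\psi$.

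For tuples $\rho=(\rho_d,\dots,\rho_0)$ and $\rho'=(\rho'_d,\dots,\rho'_0)$ over a linear order, we write $\rho'\lhd_j\rho$ if $(\rho'_d,\dots,\rho'_j)\le(\rho_d,\dots,\rho_j)$ lexicographically, with strict inequality when~$j$ is odd.

\begin{defi}[Labels and profiles]\label{def:labels}
Consider pairs~$l$ consisting of a set of atoms occurring in~$\Sub$ and a partial map $\Sub\rightharpoonup\Rat^{d+1}$, also denoted~$l$. We write $(l,\psi)\rhd(l',\phi)$ if $\psi\in\dom\,l$, $\phi\in\dom\,l'$ and $l'(\phi)\lhd_{\Omega(\psi)}l(\psi)$. Such a pair~$l$ is a \emph{label} if $\dom\,l$ contains exactly one of $\chi_i,\neg\chi_i$ for each~$i$, and the following hold for all $\psi\in\dom\,l$:
\begin{itemize}
\item $\psi\neq\bot$, and if~$\psi$ is a literal, then it agrees with the atoms of~$l$;
\item $(l,\psi)\rhd(l,\phi)$ holds for both conjuncts~$\phi$ if~$\psi$ is a conjunction, for some disjunct~$\phi$ if~$\psi$ is a disjunction, and for the body~$\phi$ if~$\psi$ is a fixpoint formula or a variable.
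\end{itemize}
A \emph{slot} is a pair $(\psi,i)$ where $\psi=\hearts(\psi_1,\dots,\psi_n)\in\Sub$ and $1\le i\le n$. For labels $l,l'$, we define the set of slots
\[
  \tp(l,l')=\{(\psi,i)\mid(l,\psi)\rhd(l',\psi_i)\}.
\]
A \emph{profile} is a pair $p=(p^+,p^-)$ of probability distributions on the finitely many sets of slots. It \emph{fits}~$l$ if for every $\psi=\hearts(\psi_1,\dots,\psi_n)\in\dom\,l$,
\[
  \big(p^{s_i}\{\sigma\mid(\psi,i)\in\sigma\}\big)_{i=1,\dots,n}\in\sem\hearts.
\]
\end{defi}

\noindent A \emph{ranking} of a chain assigns to each state~$x$ a label~$l_x$ that carries the atoms true at~$x$, subject to two conditions. First, the rationals occurring in the labels~$l_x$ form a well-ordered set. Second, $l_x$ is fitted by the profile~$p_x$ defined by
\[
  p_x^s(\sigma)=P^s\big(x,\{x'\mid\tp(l_x,l_{x'})=\sigma\}\big).
\]

\begin{lem}[Ranking lemma]\label{lem:ranking}
Every chain has a ranking. In every ranking, $x\models\chi_i$ if and only if $\chi_i\in\dom\,l_x$.
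\end{lem}

\begin{proof}
We use the standard signatures of parity games~\cite{EJ91,Walukiewicz02}. In a game of any cardinality, the winning positions of the existential player can be assigned tuples of ordinals with the following property. From a winning position of priority~$j$, some move (if she owns it) or every move (if her opponent does) leads to a winning position whose tuple is $\lhd_j$-below the current one.

Let $l_x(\psi)$ be the tuple of $(x,\psi)$ whenever she wins this position. Only countably many ordinals occur, so we can embed them into~$\Rat$ preserving the order. The~$l_x$ are then labels. At a modal position $(x,\psi)$, the signatures provide a move $(D_i)_i$ such that $(l_x,\psi)\rhd(l_{x'},\psi_i)$ for all $x'\in D_i$. Since $\sem\hearts$ is upward closed, $p_x$ fits~$l_x$.

Conversely, given a ranking, let the existential player move along~$\rhd$. At modal positions she picks $D_i=\{x'\mid(\psi,i)\in\tp(l_x,l_{x'})\}$, which is legal because~$p_x$ fits~$l_x$. She loses no finite play. Suppose that the highest priority~$j$ seen infinitely often on a play is odd. Then the components $d,\dots,j$ of the current tuple eventually never increase lexicographically, and they decrease infinitely often. This contradicts well-orderedness. So $\chi_i\in\dom\,l_x$ implies $x\models\chi_i$, and likewise for~$\neg\chi_i$.
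\end{proof}

\para{Conic systems}
Let~$G$ be the group of order automorphisms of~$\Rat$. For finite $T\subseteq\Rat$, let~$G_T$ be the subgroup that fixes~$T$ pointwise. A $G$-set is \emph{orbit-finite} if it is isomorphic to a finite disjoint union of sets of the form $\{A\subseteq\Rat\mid|A|=k\}$. Each element~$z$ of such a set has a finite set $\rk(z)\subseteq\Rat$ of \emph{ranks}, and its stabilizer is $G_{\rk(z)}$. An orbit-finite set has finitely many $G_T$-orbits for every~$T$. Labels and pairs of labels form orbit-finite sets, and~$\tp$ is $G$-invariant.

Convex cones contain~$0$ but need not be closed. A \emph{face} of a convex cone~$K$ is a convex subcone~$F$ such that $v,v'\in K$ and $v+v'\in F$ imply $v,v'\in F$. Every face satisfies $F=K\cap\mathrm{span}(F)$. Hence a chain of faces in dimension~$N$ has at most $N+1$ members.

\begin{defi}[Conic systems and circulations]\label{def:conic}
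A \emph{conic system} consists of an orbit-finite set~$\Row$ of \emph{rows}, an orbit-finite set of \emph{sites}, and a convex cone~$K_y$ for each site~$y$. The cones lie in the real vector space~$V$ with basis~$\Row$. We require that $K_{gy}=gK_y$ for $g\in G$, and that~$K_y$ lies in the finite-dimensional space~$V_y$ spanned by the rows~$r$ with $\rk(r)\subseteq\rk(y)$.

A \emph{column} is a pair $c=(y,v)$ with $v\in K_y$. We put $\val(c)=v$, $\rk(c)=\rk(y)$ and $gc=(gy,gv)$. A \emph{flow} is a countable family $(c_i)$ of columns such that
\[
  \sum_i\|\val(c_i)\|<\infty\qquad\text{and}\qquad\bigcup_i\rk(c_i)\text{ is well-ordered},
\]
where $\|\cdot\|$ is the $\ell^1$-norm. Its \emph{value} is $\sum_i\val(c_i)\in\ell^1(\Row)$. A \emph{circulation} is a flow of value~$0$. A column is \emph{usable} if it occurs in a circulation, and \emph{finitely usable} if it occurs in a finite circulation.
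\end{defi}

\noindent The values of flows form a $G$-invariant convex cone, and $(y,v)$ is usable if and only if~$-v$ belongs to this cone. So usability is $G$-invariant, and the usable vectors at~$y$ form a face of~$K_y$. We will need the following standard fact.

\begin{lem}[Series]\label{lem:series}
The sum of a convergent series $\sum_iu_i$ in a finite-dimensional real vector space is a non-negative linear combination of finitely many~$u_i$.
\end{lem}

\begin{proof}
Let~$D$ be the convex cone generated by the~$u_i$. The sum lies in the closure of~$D$. If it were not in the relative interior of~$D$, then some linear form would vanish on it while being non-negative and not identically zero on~$D$. This is impossible, since the form would be positive on some~$u_i$.
\end{proof}

\para{The system of a specification}
For $f\in\Real^m$, we define a conic system $\Sys(f)$. Its rows are the \emph{ports} $[l,s,\sigma]$, for labels~$l$, directions~$s$ and sets~$\sigma$ of slots, together with \emph{counters} $[0],\dots,[m]$ that are fixed by~$G$. Each cone consists of the finite non-negative combinations of the \emph{generators} at its site. There are three kinds of sites.
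\begin{itemize}
\item Each label~$l$ is a site. It has a \emph{node generator}
\[
  \sum_{s,\sigma}p^s(\sigma)\,[l,s,\sigma]+[0]+\sum_{i:\ \chi_i\in\dom\,l}[i]
\]
for every profile~$p$ that fits~$l$. If~$\Class$ demands reversibility, we admit only profiles with $p^+=p^-$.
\item Each pair $(l,l')$ of labels is a site, with the \emph{edge generator}
\[
  -[l,+,\tp(l,l')]-[l',-,\tp(l',l)].
\]
\item There is one further site~$*$, fixed by~$G$, with the generator $-[0]-\sum_if_i[i]$.
\end{itemize}
We regard generators as columns. In the next two lemmas, `usable' means `finitely usable' if~$\Class$ demands finiteness.

\begin{lem}[Chains and circulations]\label{lem:reduction}
Suppose that~$\Class$ does not demand irreducibility. Then $f\in\St_\Class(\chi_1,\dots,\chi_m)$ if and only if the generator at~$*$ is usable in~$\Sys(f)$.
\end{lem}

\begin{proof}
Given a chain with steady-state vector~$f$, choose a ranking. For each state~$x$, take $\pi(x)$ times the node generator for $l_x$ and~$p_x$. For each transition $(x,x')$, take $w(x,x')$ times the edge generator at $(l_x,l_{x'})$. Add the generator at~$*$. These columns form a flow. They cancel on ports by the definition of~$p_x$, and on counters by Lemma~\ref{lem:ranking}. The flow is finite if the chain is, and $p_x^+=p_x^-$ if the chain is reversible.

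Conversely, take a circulation containing the generator at~$*$. Split each column into finitely many positive multiples of generators. This preserves summability, since node generators have no negative entries and every other site has only one generator. Rescale so that the coefficients at~$*$ add up to~$1$.

Our states are the node terms of the circulation. The term~$x$ has a label~$l_x$, a profile~$p_x$ and a coefficient~$t_x>0$. The counters give
\begin{equation}\label{eq:counters}
  \sum_xt_x=1,\qquad\sum_{x:\ \chi_i\in\dom\,l_x}t_x=f_i.
\end{equation}
Let $z(l,l')$ be the total coefficient of the edge generator at $(l,l')$, and put $o(l,s,\sigma)=\sum_{x:\,l_x=l}t_xp_x^s(\sigma)$. The ports give
\begin{equation}\label{eq:ports}
  o(l,+,\sigma)=\sum_{l':\ \tp(l,l')=\sigma}z(l,l'),\qquad
  o(l,-,\sigma)=\sum_{l':\ \tp(l,l')=\sigma}z(l',l).
\end{equation}
In the reversible case the two left-hand sides agree. We can then replace $z(l,l')$ with $\frac12(z(l,l')+z(l',l))$ and retain~\eqref{eq:ports}.

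Put $\tau_x^s(\sigma)=t_xp_x^s(\sigma)/o(l_x,s,\sigma)$, reading $0/0$ as~$0$, and define
\[
  w(x,x')=z(l_x,l_{x'})\cdot\tau_x^+(\tp(l_x,l_{x'}))\cdot\tau_{x'}^-(\tp(l_{x'},l_x)).
\]
If $z(l,l')>0$, then by~\eqref{eq:ports}, the last factor sums to~$1$ over all~$x'$ with label~$l'$. Hence
\[
  \sum_{x':\ \tp(l_x,l_{x'})=\sigma}w(x,x')=\tau_x^+(\sigma)\,o(l_x,+,\sigma)=t_xp_x^+(\sigma),
\]
and symmetrically for direction~$-$. So~$w$, with the valuation given by the labels, is a chain in which $\pi(x)=t_x$. It is finite or reversible as required. The assignment $x\mapsto l_x$ is a ranking with profiles~$p_x$. By Lemma~\ref{lem:ranking} and~\eqref{eq:counters}, $\pi\sem{\chi_i}=f_i$ for all~$i$.
\end{proof}

\noindent For a set~$O$ of $G$-orbits of ports, let $\Sys(f,O)$ arise from $\Sys(f)$ by keeping only those generators whose non-zero port entries all lie in orbits from~$O$. A generator \emph{links} two ports, and also their orbits, if it has non-zero entries at both.

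\begin{lem}[Irreducibility]\label{lem:irreducible}
Suppose that~$\Class$ demands irreducibility. Then $f\in\St_\Class(\chi_1,\dots,\chi_m)$ if and only if there is a tree on a set~$O$ of at least two orbits of ports such that the two ends of each tree edge are linked by a generator that is usable in $\Sys(f,O)$.
\end{lem}

\begin{proof}
For a family of positive multiples of generators, define its \emph{port graph} to consist of the ports that occur in it, joined by the links of its members. The circulation built above from an irreducible chain has a connected port graph. This proves `only if': take for~$O$ the orbits that occur, which include ports of both directions.

For `if', add up circulations witnessing the tree edges. Split and rescale the result as before, keeping the witnesses as terms. The components of the port graph partition the node and edge terms into countably many families. Each family cancels on all ports, and their contributions to the counters sum to $(1,f)$. Keep finitely many families that contain the witnesses. By Lemma~\ref{lem:series}, we can replace the other families with positive multiples of finitely many of them without changing this sum.

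We now have finitely many families, each with a connected port graph. Thanks to the tree, we can list them so that each one after the first has a port in the same orbit as a port of an earlier one. Translate the families in turn by elements of~$G$ so that these ports coincide. Translation does not affect the counters, and a finite union of well-ordered sets is well-ordered. Together with the generator at~$*$, we thus obtain a circulation with a connected port graph.

Apply the construction of Lemma~\ref{lem:reduction} to this circulation. If an edge term links two ports, then every state using one of them is adjacent to every state using the other. Every port that occurs lies in some edge term. So all states using a given port lie in one weak component of the chain, and linked ports determine the same component. Hence the chain is irreducible.
\end{proof}

\section{Elimination Orders}\label{sec:elim}

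In this section, we fix an arbitrary conic system and characterize its usable columns.

For $v\in\ell^1(\Row)$ and finite $T\subseteq\Rat$, let $[v]_T$ be the finite-dimensional vector that lists the sums of the entries of~$v$ over the $G_T$-orbits of rows. This map is linear and continuous. A set~$Z$ of columns \emph{balances} a column~$c$ if, for $T=\rk(c)$, the vector $-[\val(c)]_T$ is a finite non-negative combination of vectors $[\val(c')]_T$ with $c'\in Z$. By Lemma~\ref{lem:series},
\begin{equation}\label{eq:balance}
  \text{the columns of a circulation balance each of its members.}
\end{equation}

We call $g\in G$ \emph{extensive} if $g(a)\ge a$ for all $a\in\Rat$, and put
\[
  \up Z=\{gc\mid c\in Z,\ g\text{ extensive}\}.
\]
Extensive maps are closed under composition and conjugation. If $g(a)\ge a$ for all~$a$ in a finite set, then~$g$ agrees on that set with an extensive map, by piecewise linear interpolation.

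\begin{defi}[Elimination orders]\label{def:elim}
A total preorder~$\preceq$ on columns is \emph{conic} if
\begin{itemize}
\item all columns $(y,0)$ are least;
\item $(y,tv)$ is equivalent to $(y,v)$ for $t>0$;
\item $(y,v+v')$ is equivalent to the larger of $(y,v)$ and $(y,v')$.
\end{itemize}
It \emph{eliminates} the columns that are not least. We put $\Low(c)=\{c'\mid c'\preceq c\}$. A $G$-invariant conic preorder is
\begin{itemize}
\item an \emph{elimination order} if no eliminated column~$c$ is balanced by $\up\Low(c)$;
\item a \emph{weak elimination order} if no eliminated column~$c$ is balanced by $\Low(c)$.
\end{itemize}
\end{defi}

\noindent For a conic preorder, the sets $\{v\mid(y,v)\preceq c\}$ form a chain of faces of~$K_y$. So the columns at~$y$ fall into at most $\dim V_y+1$ equivalence classes. We number these in increasing order and call the number of its class the \emph{level} of a column. If the preorder is invariant, then~$G$ preserves levels.

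\begin{exa}[Finite and infinite circulations]
Take a row~$e_a$ for each $a\in\Rat$. Take sites $\{a\}$, with cone generated by~$e_a$, and $\{a<b\}$, with cone generated by $\frac12e_b-e_a$. Comparing non-zero columns by their largest rank gives a weak elimination order. Indeed, a non-zero column~$c$ with largest rank~$b$ is positive at~$e_b$, and no column in $\Low(c)$ is negative there. This argument fails for $\up\Low(c)$, and in fact there is an infinite circulation:
\[
  e_0+\sum_{n\ge0}2^{-n}\big(\tfrac12e_{n+1}-e_n\big)=0.
\]
\end{exa}

\begin{thm}[Theorem of the alternative]\label{thm:alternative}
In every conic system, the following hold for each column~$c$.
\begin{enumerate}
\item The column $c$ is usable if and only if no elimination order eliminates it.
\item The column $c$ is finitely usable if and only if no weak elimination order eliminates it.
\end{enumerate}
\end{thm}

\noindent The theorem follows from Lemmas~\ref{lem:sound}, \ref{lem:complete-fin} and~\ref{lem:complete} below. We begin with the easier direction.

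\begin{lem}[Soundness]\label{lem:sound}
An elimination order eliminates no usable column. A weak elimination order eliminates no finitely usable column.
\end{lem}

\begin{proof}
Suppose that a finite circulation contains an eliminated column. Then its $\preceq$-largest column~$c$ is eliminated, and $\Low(c)$ balances~$c$ by~\eqref{eq:balance}. This proves the second claim.

Now suppose that an arbitrary circulation $(c_i)$ contains an eliminated column. Group its columns by the orbit of their site and by their level; there are finitely many groups. Within each group, compare the increasing tuples of ranks componentwise. The ranks come from a well-ordered set, so this is a well-quasi-order by Dickson's lemma. Hence there is a finite subfamily~$F$ such that each~$c_i$ lies componentwise above some $c'\in F$ of the same group. We may assume that~$F$ contains an eliminated column.

Given~$c_i$ and such a~$c'$, some extensive~$g$ maps the site of~$c'$ to that of~$c_i$. Then $g^{-1}c_i$ has the same site and level as~$c'$, so $c_i\in\up\Low(c')$. Let~$c$ be $\preceq$-largest in~$F$. Then~$c$ is eliminated, and all~$c_i$ lie in $\up\Low(c)$. By~\eqref{eq:balance}, $\up\Low(c)$ balances~$c$, a contradiction.
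\end{proof}

\para{Averaging over automorphisms}
Pestov's theorem~\cite{Pestov98} states that every continuous action of~$G$, with the topology of pointwise convergence, on a non-empty compact Hausdorff space has a fixpoint. The same then holds for $G_T\cong G^{|T|+1}$, by taking fixpoints of one factor at a time. We apply the theorem to closed invariant subsets of $\{0,1\}^I$ or $[-1,1]^I$, where~$I$ is a $G$-set each of whose elements is fixed by some~$G_S$. Such actions are continuous.

An \emph{affine combination} over~$G_T$ is a finite formal sum $\alpha=\sum_gt_g\,g$ with $g\in G_T$, $t_g\in\Real$ and $\sum_gt_g=1$. It is \emph{convex} if all $t_g\ge0$. Affine combinations act linearly on vectors, are closed under composition, and preserve sums over $G_T$-orbits. The next two lemmas show that a vector with vanishing orbit sums can be cancelled exactly by an affine combination, and approximately by a convex one.

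\begin{lem}[Exact cancellation]\label{lem:exact}
If $u\in V$ and $[u]_T=0$, then $\alpha u=0$ for some affine combination~$\alpha$ over~$G_T$.
\end{lem}

\begin{proof}
We can treat the $G_T$-orbits one after another. So assume that~$u$ is a linear combination, with coefficient sum~$0$, of finite subsets of~$\Rat$ from a single $G_T$-orbit. We use induction on the number of elements that these sets have outside~$T$. If there are none, then the orbit is a singleton and $u=0$.

Otherwise, choose a maximal interval~$J$ of $\Rat\setminus T$ that the sets meet. Let~$\partial$ be the linear map that deletes from each set its largest element in~$J$. It commutes with~$G_T$ and preserves coefficient sums. By induction, $\partial\alpha u=\alpha\partial u=0$ for some affine combination~$\alpha$. So we may assume that $\partial u=0$. We show that if $u\ne0$, then an affine combination reduces the number of elements of~$J$ occurring in~$u$. This preserves $\partial u=0$, so iterating it leads to~$0$.

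Let~$b$ be the largest element of~$J$ occurring in~$u$, and let~$A$ be any set in the support of~$u$ that contains~$b$. Since $\partial u=0$, the support contains another set~$A'$ with $\partial A'=\partial A$. The element deleted from~$A'$ is below~$b$ and above all elements of $\partial A\cap J$. Thus~$u$ has a second largest element~$a$ in~$J$, and $a\notin A$. So no set in the support contains both~$a$ and~$b$.

Choose~$e$ with $a<e<b$. Choose $g,h\in G_T$ such that $g(b)=e$, $h(a)=e$, and both maps fix all other elements occurring in~$u$. Then $g+h-1$ fixes the sets that contain neither~$a$ nor~$b$. In every other set of the support, it replaces~$a$ or~$b$ with~$e$. Hence fewer elements of~$J$ occur in $(g+h-1)u$ than in~$u$.
\end{proof}

\begin{lem}[Approximate cancellation]\label{lem:approx}
Let~$\delta$ be a finitely supported real function on columns whose sum over every $G_T$-orbit is~$0$, and let $\varepsilon>0$. Then $\|\beta\delta\|\le\varepsilon$ for some convex combination~$\beta$ over~$G_T$.
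\end{lem}

\begin{proof}
Otherwise, the Hahn--Banach theorem yields a function~$h$ from columns to $[-1,1]$ such that $\langle h,g\delta\rangle\ge\varepsilon$ for all $g\in G_T$. The set of all such~$h$ is compact and $G_T$-invariant, so it has a fixpoint. A fixpoint is constant on orbits, and therefore satisfies $\langle h,\delta\rangle=0$, a contradiction.
\end{proof}

\para{Finite circulations}
We obtain a weak elimination order from the Archimedean classes of an invariant order on~$V$.

\begin{lem}[Completeness, finite case]\label{lem:complete-fin}
There is a weak elimination order that eliminates exactly the columns that are not finitely usable.
\end{lem}

\begin{proof}
Let $K\subseteq V$ be the convex cone generated by the values of all columns. Then~$c$ is finitely usable if and only if $\val(c)\in K\cap-K$. Consider the convex cones $Q\supseteq K$ such that
\[
  Q\cap-Q=K\cap-K\qquad\text{and}\qquad Q\cup-Q=V.
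\]
Such cones exist by Zorn's lemma, since a cone that is maximal subject to the first equation satisfies the second. They form a closed invariant subset of $\{0,1\}^V$, so one of them is $G$-invariant. Write $v\le v'$ if $v'-v$ lies in this cone, and put
\[
  c\preceq c'\quad\text{iff}\quad\val(c)\le t\cdot\val(c')\text{ for some }t>0.
\]
This is an invariant conic preorder; note that $0\le v\le v'$ implies $v'\le v+v'\le2v'$. Its least columns are exactly the finitely usable ones.

Let~$c$ be eliminated, and put $u=\val(c)$ and $T=\rk(c)$. On the subspace
\[
  W=\{v\in V\mid-tu\le v\le tu\text{ for some }t>0\},
\]
define $\lambda(v)=\inf\{t\mid v\le tu\}$. Since the order is total and~$u$ is strictly positive, this number is finite and equals $\sup\{t\mid tu\le v\}$. Hence~$\lambda$ is linear. Since~$G_T$ fixes~$u$, both~$W$ and~$\lambda$ are $G_T$-invariant. The values of columns in $\Low(c)$ lie in~$W$, and~$\lambda$ is non-negative on them.

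If $\Low(c)$ balanced~$c$, we would thus have $v\in W$ with $\lambda(v)\ge0$ and $[u+v]_T=0$. Lemma~\ref{lem:exact} would give an affine combination~$\alpha$ with $\alpha(u+v)=0$. Then $0=\lambda(\alpha(u+v))=\lambda(u+v)\ge1$, a contradiction.
\end{proof}

\para{Infinite circulations}
We write~$B$ for the set of usable columns. The next lemma constructs circulations. It first solves the balance equations up to a small error that lies at higher ranks, and then corrects the error recursively.

\begin{lem}[Contraction lemma]\label{lem:contraction}
Let~$Y$ be a finite set of sites, let~$\Phi_y$ be a face of~$K_y$ for each $y\in Y$, and put $\Phi=\{(y,v)\mid y\in Y,\ v\in\Phi_y\}$. If $\up\Phi\cup B$ balances every column in~$\Phi$, then $\Phi\subseteq B$.
\end{lem}

\begin{proof}
Choose~$v_y$ in the relative interior of~$\Phi_y$, and put $c_y=(y,v_y)$. For every $v\in\Phi_y$, we have $Mv_y-v\in\Phi_y$ for all sufficiently large~$M$. Since the usable vectors at~$y$ form a face, it suffices to show that each~$c_y$ is usable. We extend~$\val$ linearly to finitely supported real functions on columns.

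\emph{Step 1: a solution with a small negative part.} Fix $y\in Y$, and put $T=\rk(y)$. By assumption, there is a finitely supported function $z\ge0$, with support in $\up\Phi\cup B$, such that $z(c_y)\ge1$ and $[\val(z)]_T=0$. Write each column in the support of~$z$ that is not in~$B$ as $g(y',v)$, with~$g$ extensive and $v\in\Phi_{y'}$. Choose $M\ge1$ such that $Mv_{y'}-v\in\Phi_{y'}$ for all these finitely many columns.

By Lemma~\ref{lem:exact}, $\val(\alpha z)=0$ for some affine combination~$\alpha$ over~$G_T$. The function $\delta=\alpha z-z$ sums to~$0$ over every $G_T$-orbit. By Lemma~\ref{lem:approx}, $\|\beta\delta\|\le1/(2M)$ for some convex combination~$\beta$ over~$G_T$.

\emph{Step 2: moving the error upwards.} Each of the finitely many columns in the support of~$\beta\delta$ has the form~$gc$, with $g\in G_T$ and~$c$ in the support of~$z$. Choose $h\in G_T$ that moves the ranks of these columns outside~$T$ so high that, within each maximal interval of $\Rat\setminus T$, they exceed all ranks occurring in~$z$. Then $hg(a)\ge a$ for all $a\in\rk(c)$. So each column in the support of $h\beta\delta$ is the image, under an extensive map, of a column in the support of~$z$. Moreover,
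\[
  \val(h\beta z)+\val(h\beta\delta)=h\beta\,\val(\alpha z)=0.
\]
Here $h\beta z\ge0$, and $(h\beta z)(c_y)\ge1$ because~$G_T$ fixes~$c_y$. Thus
\[
  -v_y=u+\sum_jb_j\cdot(-\val(c_j)),\qquad b_j>0,\quad\sum_jb_j\le\frac1{2M},
\]
where~$u$ is the value of a finite flow and the~$c_j$ are the columns on which $h\beta\delta$ is negative.

If~$c_j$ comes from a column in~$B$, then $-\val(c_j)$ is the value of a flow. Otherwise, $c_j=g(y',v)$ with~$g$ extensive and $(y',v)$ as in Step~1, and
\[
  -\val(c_j)=g(Mv_{y'}-v)+M\cdot g(-v_{y'}),
\]
where the first summand is the value of a column. Altogether we obtain, for each $y\in Y$, an equation
\begin{equation}\label{eq:contraction}
  -v_y=u_y+\sum_jt_{y,j}\cdot g_{y,j}(-v_{y_j}),\qquad t_{y,j}>0,\quad\sum_jt_{y,j}\le\frac12.
\end{equation}
Here~$u_y$ is the value of a flow~$F_y$, the sum is finite, the sites~$y_j$ lie in~$Y$, and the maps~$g_{y,j}$ are extensive.

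\emph{Step 3: iteration.} Substitute the equations~\eqref{eq:contraction} into themselves repeatedly. After~$n$ rounds, the remainder has norm at most $2^{-n}\max_y\|v_y\|$. Hence~$-v_y$ is the sum of a countable family of columns, made up of scaled translates of the flows~$F_{y'}$. The norms of these columns add up to at most twice the largest such total among the~$F_{y'}$.

It remains to see that the ranks of this family are well-ordered. They have the form $g_1\cdots g_n(a)$, where the~$g_i$ are among the finitely many maps~$g_{y,j}$, and~$a$ belongs to the well-ordered set of ranks of the flows~$F_{y'}$. Take any infinite sequence of such expressions. By Higman's lemma~\cite{Higman52} and closure of well-quasi-orders under products, it contains $g_1\cdots g_n(a)$ and, later, $g'_1\cdots g'_{n'}(a')$ such that $a\le a'$ and the first word is a scattered subword of the second. Inserting extensive maps into a composite of monotone maps cannot decrease its value. So the sequence of values is not strictly descending.

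The family is therefore a flow of value~$-v_y$, and~$c_y$ is usable.
\end{proof}

\begin{lem}[Completeness]\label{lem:complete}
There is an elimination order that eliminates exactly the columns that are not usable.
\end{lem}

\begin{proof}
Consider the set~$\mathcal O$ of all conic preorders, not necessarily invariant, whose least columns are exactly those in~$B$, and for which no $c\notin B$ is balanced by $\up\Low(c)$. Membership in~$\mathcal O$ is a conjunction of constraints on the relation~$\preceq$, each of which mentions only finitely many columns. In particular, the last requirement says that whenever $c\notin B$ is balanced by $\up\{c_1,\dots,c_r\}$, some~$c_i$ satisfies $c_i\not\preceq c$. So~$\mathcal O$ is compact, and it is clearly $G$-invariant. By Pestov's theorem, it suffices to show that $\mathcal O\ne\emptyset$. By compactness, it suffices to satisfy, for each finite set~$Y$ of sites, the constraints that mention only columns at sites in~$Y$.

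Let~$\Phi^0$ be the set of these columns, and put
\[
  \Phi^{j+1}=\{c\in\Phi^j\mid\up\Phi^j\cup B\text{ balances }c\}.
\]
By~\eqref{eq:balance}, every~$\Phi^j$ contains $\Phi^0\cap B$. We claim that its part~$\Phi^j_y$ at each site $y\in Y$ is a face of~$K_y$. Put $T=\rk(y)$, and let~$D$ be the convex cone generated by the vectors $[\val(c')]_T$ for $c'\in\up\Phi^j\cup B$. Then~$D$ contains $[v]_T$ for all $v\in\Phi^j_y$. Therefore
\[
  \Phi^{j+1}_y=\{v\in\Phi^j_y\mid-[v]_T\in D\}
\]
is a face of~$\Phi^j_y$, and the claim follows by induction.

Chains of faces are finite, so the sequence $(\Phi^j)$ becomes stationary. By Lemma~\ref{lem:contraction}, its limit is $\Phi^0\cap B$. Put $c'\preceq c$ if every~$\Phi^j$ that contains~$c$ also contains~$c'$. This preorder on~$\Phi^0$ is conic because the~$\Phi^j_y$ are faces, and its least columns are the usable ones. If $c\in\Phi^j\setminus\Phi^{j+1}$, then $\Low(c)=\Phi^j$, and $\up\Phi^j$ does not balance~$c$. So all the constraints in question hold.
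\end{proof}

\section{Deciding Steady-State Satisfiability}\label{sec:decide}

We now combine Theorem~\ref{thm:alternative} with the reduction of Section~\ref{sec:circ}. Write~$n$ for the size of the input. We call a quantity \emph{exponential} if it is bounded by $2^{n^{O(1)}}$.

A row or site of $\Sys(f)$ consists of polynomially many bits and polynomially many rationals. Let~$T$ be the set of ranks of a site. Counting order types shows that any fixed finite power of the set of rows and sites has exponentially many $G_T$-orbits, and that representatives can be listed in exponential time. Let~$N$ be an exponential bound on the number of $G_T$-orbits of rows. It also bounds the dimensions of the spaces~$V_y$.

\begin{lem}[Expressing usability]\label{lem:fo}
Let~$y$ be a site of $\Sys(f)$ or of $\Sys(f,O)$. For $v\in K_y$, the statement that $(y,v)$ is usable is expressed by an $\forall\exists$-formula over the ordered field of reals, with free variables for~$f$ and the coordinates of~$v$. The formula can be computed in exponential time. The same holds for finite usability.
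\end{lem}

\begin{proof}
Membership in a cone~$K_{y'}$ is expressed by an existential formula of exponential size. Indeed, by Carath\'eodory's theorem, each member is a non-negative combination of at most~$N$ generators, and the condition that a profile fits a label is given by the polynomial inequalities in the modalities.

We next encode invariant conic preorders. At a representative~$y'$ of each orbit of sites, such a preorder determines a chain of faces. Refine the chain of their spans to a complete flag of~$V_{y'}$, described by linear forms $\lambda_1,\dots,\lambda_N$ on~$V_{y'}$, padded with zero forms. Define the \emph{index} of $v'\in K_{y'}$ to be the largest~$j$ with $\lambda_j(v')\ne0$, or~$0$ if there is none. We number the forms so that the vectors of index at most~$j$ are those in a member of the flag. Every face is the intersection of~$K_{y'}$ with its span, so the index determines the level. Transport the forms to the other sites of the orbit.

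By invariance, the comparison of two columns then depends only on their indices and on the orbit of the pair of their sites. So the preorder is described by a \emph{code} consisting of exponentially many real coefficients and exponentially many bits. We represent bits by the signs of real variables. Conversely, every code describes a $G$-invariant relation on columns.

That this relation is a conic preorder is a universal statement of exponential size, as it need only be checked on representatives of the orbits of triples of sites. The condition on balancing need only be checked for columns~$c$ at representative sites. Put $T=\rk(c)$. By Carath\'eodory's theorem, if $\up\Low(c)$ balances~$c$, then at most~$N$ columns~$gc'$ do, with $c'\preceq c$ and~$g$ extensive. The site of~$gc'$ can be any site in the orbit of the site of~$c'$ whose tuple of ranks is componentwise at least as large. Neither the relation $c'\preceq c$ nor the vector $[\val(gc')]_T$ changes if we move both columns by an element of~$G_T$. So the pair of their sites can be taken from exponentially many representatives. Thus being balanced by $\up\Low(c)$ is an existential statement of exponential size. The same holds for $\Low(c)$, taking the two sites to be equal.

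Consequently, a universal formula of exponential size says that a code describes an elimination order, and another says that it describes a weak one. By Theorem~\ref{thm:alternative}, the column $(y,v)$ is (finitely) usable if and only if every code either violates the respective formula or does not eliminate $(y,v)$. This is an $\forall\exists$-formula.
\end{proof}

\begin{thm}[Steady-state satisfiability]\label{thm:main}
Let~$\Class$ be the class of all countable stationary chains, or its subclass defined by any combination of finiteness, reversibility and irreducibility.
\begin{enumerate}
\item For all closed formulae $\chi_1,\dots,\chi_m$, the set $\St_\Class(\chi_1,\dots,\chi_m)$ is semialgebraic, and a quantifier-free definition of it with integer coefficients can be computed.
\item The steady-state satisfiability problem over~$\Class$ is in \ExpSpace.
\end{enumerate}
\end{thm}

\begin{proof}
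If~$\Class$ does not demand irreducibility, then Lemmas~\ref{lem:reduction} and~\ref{lem:fo} define~$\St_\Class$ by an $\forall\exists$-formula in~$f$ of exponential size.

If it does, we use Lemma~\ref{lem:irreducible} instead. For a fixed set~$O$ and a fixed tree on~$O$, we quantify existentially over one generator for each tree edge. Its site can be taken from a list of representatives, and its profile consists of exponentially many reals. By Lemma~\ref{lem:fo}, the condition of Lemma~\ref{lem:irreducible} for this tree is then an $\exists\forall\exists$-formula of exponential size. The set $\St_\Class$ is defined by the finite disjunction of these formulae, and the trees can be enumerated in exponential space.

The first claim follows by quantifier elimination over the reals. For the second, conjoin each of the above formulae with~$\theta(f)$ and quantify~$f$ existentially. This gives $\exists\forall\exists$-sentences of exponential size, which we check one at a time. Sentences over the reals with a fixed number of quantifier alternations are decidable in polynomial space~\cite{Renegar92,BPR06}, so exponential space suffices.
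\end{proof}

\begin{rem}[Convexity and the one-step logic]
The modalities need not define convex sets. A single label may be shared by many states with different profiles, so only the convex cone generated by the fitting profiles matters. This cone takes over the role of the one-step satisfiability check in~\cite{HS24}: knowing that a label has some fitting profile is no longer enough, because the weights on its ports must be matched by other states. Theorem~\ref{thm:alternative} holds for arbitrary convex cones. Semialgebraicity is used only in the present section.
\end{rem}

\section{Conclusion}

We have proved that the probabilistic $\mu$-calculus with monotone polynomial modalities stays decidable when it is extended with past modalities and with steady-state constraints on closed formulae. This holds over countable and over finite stationary chains, with or without reversibility and irreducibility, and the attainable steady-state vectors form a computable semialgebraic set. The finite and the countable case are governed by the same kind of certificate. They differ only in whether a column may be balanced by upward translates of the columns below it in the elimination order.

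The exact complexity remains open. We also leave open whether decidability extends to modalities that compare one-step probabilities with stationary probabilities of formulae containing free fixpoint variables.

\end{document}
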